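\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the optimality of cross validation\\
for locally stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Richter and Dahlhaus that cross validation selects an asymptotically optimal bandwidth for local M-estimators in locally stationary processes. The estimator is expanded only to first order, and the remainder is controlled pathwise through its total variation. No cubic forms and no third derivatives are needed, and the dependence conditions are weaker. An example shows that the original statement needs a correction if the weight function depends on the bandwidth. Our proof covers the corrected statement as well.
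\end{abstract}

\section{Introduction}

Many locally stationary time series models arise from a stationary parametric model by letting the parameter move along a curve. Examples are tvARMA processes \citep{DP09} and tvARCH processes \citep{DS06}. The curve is usually estimated by minimizing a kernel weighted objective function, and the quality of the estimate depends on the bandwidth.

For kernel regression with independent data, \citet{HM85} showed that cross validation is asymptotically as good as the best bandwidth. \citet{RD17}, called RD below, obtained such a theorem for local M-estimators in locally stationary processes. Their proof expands the estimator to second order and rests on a long moment calculation for cubic forms of dependent variables. \citet{DR19} treated local moment estimators, which are linear and need no such expansion. We know of no other approach for general M-estimators. All our references to RD, including the numbering, are to the arXiv version of May 2017.

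In this paper we give a shorter, self-contained proof of the optimality theorem (RD, Theorem 3.6). It covers the same range of bandwidths, every H\"older exponent and both distance measures, and it gives almost sure convergence. One point of the statement has to be corrected. RD allow the weight function in the criterion to depend on the bandwidth, and for such weights the assertion is false in general. We prove it as stated for weights that do not depend on the bandwidth, and for all weights once the criterion is centered.

The main difficulty is the average of the scores multiplied by the estimation errors. After linearizing the estimator, the remainder is as large as the risk itself, so one cannot take absolute values. It also depends on the scores, and this is why RD expand it further. We use instead that the remainder varies slowly in time. If the sums of a sequence $\eta_t$ over all intervals $J$ are bounded by $\Lambda|J|^{1/2}$, then
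\[
\Big|\sum_t f_t\eta_t\Big|\le\Lambda\Big(|f|_{BV}\sum_t|f_t|\Big)^{1/2}
\]
for every sequence $f$, where $|f|_{BV}$ is the supremum norm plus the total variation. This is a deterministic inequality, so $f$ may depend on the data in any way. It disposes of all nonlinear terms. What is left are two quadratic polynomials in the scores with deterministic coefficients, as in kernel regression.

The individual tools are not new. The inequality above follows from the classical decomposition of a function into level sets. Related bounds are used in total variation and multiscale regression, see \citet{MG97} and \citet{GLM18}. The moment bound for quadratic forms is of a known type (\citealp{XW11}; RD, Lemma C.1). We derive it by resampling one innovation at a time, as in \citet{ES81} and \citet{Wu05}. The first order expansion of a leave-one-out estimator goes back to \citet{St77}. The stationary approximations, the discretization argument and the comparison with a deterministic risk follow RD, the last one originating in \citet{HM85}.

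Section \ref{sec2} describes the model and the method. Section \ref{sec3} states the results and reduces them to one proposition. Section \ref{sec4} contains the counterexample, and Section \ref{sec5} some remarks. The proposition is proved in Section \ref{sec6}.

\section{Cross validation for locally stationary processes}\label{sec2}

\subsection{The Model}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $x'$ for the transpose, $|x|_A^2:=x'Ax$ and $\|W\|_q:=(\E|W|^q)^{1/q}$. For a function $f$ on an interval of $\R$ or $\Z$, $|f|_{BV}$ is the sum of $|f|_\infty:=\sup|f|$ and the total variation of $f$. The constants $C$, $C_q$ may change from line to line. They never depend on the sample size, the bandwidth, time points or parameters.

We observe $X_{1,n},\dots,X_{n,n}$ and want to estimate a curve $\theta_0:[0,1]\to\Theta\subset\R^p$.

\begin{assumption}[Locally stationary model]\label{a1}
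There are stationary processes $(\tilde X_t(\theta))_{t\in\Z}$, $\theta\in\Theta$, such that for every $q\ge1$ we have $\|X_{t,n}\|_q+\|\tilde X_t(\theta)\|_q\le C_q$ and
\[
\|\tilde X_t(\theta)-\tilde X_t(\bar\theta)\|_q\le C_q|\theta-\bar\theta|,\qquad
\sum_{t=1}^n\|X_{t,n}-\tilde X_t(\theta_0(t/n))\|_q\le C_q .
\]
\end{assumption}

Let $\ell:\R^\infty\times\Theta\to\R$ be an objective function. Put $Y^c_{t,n}:=(X_{t,n},\dots,X_{1,n},0,0,\dots)$ and $\ell_{t,n}(\theta):=\ell(Y^c_{t,n},\theta)$. Given a kernel $K$ and a bandwidth $h$, the estimator $\hat\theta_h(u)$ is any minimizer over $\Theta$ of
\[
L_{n,h}(u,\theta):=\sum_{s=1}^nk_s(u)\,\ell_{s,n}(\theta),\qquad
k_s(u):=\frac1{nh}K\Big(\frac{s/n-u}{h}\Big).
\]

\subsection{Distance measures}

Let $\tilde Y_t(\theta):=(\tilde X_t(\theta),\tilde X_{t-1}(\theta),\dots)$, and let $\nabla$ denote differentiation in the second argument. The score and the two information matrices are
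\[
\xi_t(\theta):=\nabla\ell(\tilde Y_t(\theta),\theta),\qquad
I(\theta):=\E\,\xi_0(\theta)\xi_0(\theta)',\qquad
V(\theta):=\E\,\nabla^2\ell(\tilde Y_0(\theta),\theta).
\]
With the error $D(u):=\hat\theta_h(u)-\theta_0(u)$ and a weight function $w_{n,h}\ge0$, the averaged and the integrated squared error are
\[
d_A(h):=\frac1n\sum_{t=1}^n|D(t/n)|^2_{V(\theta_0(t/n))}w_{n,h}(t/n),\qquad
d_I(h):=\int_0^1|D(u)|^2_{V(\theta_0(u))}w_{n,h}(u)\,du .
\]

\subsection{The cross validation method}

Let $L_{n,h,-t}$ be $L_{n,h}$ without the summand $s=t$, and let $\hat\theta_{h,-t}(u)$ be any minimizer of $L_{n,h,-t}(u,\cdot)$. The cross validation functional and its counterpart at the true curve are
\begin{align*}
CV(h)&:=\frac1n\sum_{t=1}^n\ell_{t,n}\big(\hat\theta_{h,-t}(t/n)\big)\,w_{n,h}(t/n),\\
CV_0(h)&:=\frac1n\sum_{t=1}^n\ell_{t,n}\big(\theta_0(t/n)\big)\,w_{n,h}(t/n).
\end{align*}
From a set $H_n$ of bandwidths one selects any $\hat h$ with
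\begin{equation}\label{hhat}
CV(\hat h)\le\inf_{h\in H_n}CV(h)+\frac1n .
\end{equation}

\section{Main results}\label{sec3}

Dependence is measured as in \citet{Wu05}. Let $\varepsilon_t$, $t\in\Z$, be i.i.d.\ and $\sF_t:=(\varepsilon_t,\varepsilon_{t-1},\dots)$. For a function $W$ of these variables, $W^{(j)}$ is obtained by replacing $\varepsilon_j$ with an independent copy.

\begin{assumption}[Dependence]\label{a2}
We have $\tilde X_t(\theta)=H(\theta,\sF_t)$ with measurable $H(\theta,\cdot)$, and for every $q\ge1$ the numbers $\delta_q(k):=\sup_\theta\|\tilde X_k(\theta)-\tilde X_k(\theta)^{(0)}\|_q$, $k\ge0$, are summable.
\end{assumption}

\begin{definition}[The class $\mathcal L(M,\chi,C)$]\label{defL}
Let $M\ge1$, $\chi_i\ge0$ and $|z|_\chi:=\sum_{i\ge1}\chi_i|z_i|$. A function $g$ on $\R^\infty\times\Theta$ belongs to $\mathcal L(M,\chi,C)$ if, whenever $|z|_\chi$ and $|\bar z|_\chi$ are finite,
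\begin{align*}
|g(z,\theta)-g(\bar z,\theta)|&\le C|z-\bar z|_\chi\big(1+|z|_\chi^{M-1}+|\bar z|_\chi^{M-1}\big),\\
|g(z,\theta)-g(z,\bar\theta)|&\le C|\theta-\bar\theta|\big(1+|z|_\chi^M\big).
\end{align*}
\end{definition}

\begin{assumption}\label{a3}
The function $\ell$ is twice differentiable in $\theta$, and the following hold.
\begin{enumerate}
\item[(1)] $\Theta$ is compact. The curve $\theta_0$ lies in its interior, has bounded variation and is H\"older continuous with some exponent $\beta\in(0,1]$.
\item[(2)] $L(u,\theta):=\E\,\ell(\tilde Y_0(\theta_0(u)),\theta)$ is minimized over $\Theta$ exactly at $\theta=\theta_0(u)$.
\item[(3)] The eigenvalues of all $V(\theta)$ are at least $\lambda_0>0$.
\item[(4)] $\E\,\xi_t(\theta)=0$ and $\E\,\xi_s(\theta)\xi_t(\theta)'=0$ for $s\ne t$ and all $\theta$.
\item[(5)] $\ell,\nabla\ell,\nabla^2\ell\in\mathcal L(M,\chi,C)$ with $\sum_ii\chi_i<\infty$.
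\end{enumerate}
\end{assumption}

\begin{assumption}\label{a4}
$H_n=[\underline h,\overline h]\subset[c_0n^{\delta-1},c_1n^{-\delta}]$ with constants $c_0,c_1,\delta>0$, and the following hold.
\begin{enumerate}
\item[(1)] $K:\R\to[0,\infty)$ is Lipschitz continuous, vanishes outside $[-\frac12,\frac12]$ and has integral $1$.
\item[(2)] $w_{n,h}$ vanishes outside $U_h:=[\frac h2,1-\frac h2]$ and $|w_{n,h}|_{BV}\le C$. There is a function $w\ge0$ with $\sup_{h\in H_n}\int_0^1|w_{n,h}-w|\to0$.
\item[(3)] $V_0:=\int_0^1\tau(u)w(u)\,du>0$, where $\tau(u):=\tr\{V(\theta_0(u))^{-1}I(\theta_0(u))\}$.
\end{enumerate}
\end{assumption}

\begin{remark}
RD require in addition a third derivative of $\ell$, decay of order $k^{-3-\eta}$ for $\delta_q(k)$ and $\chi_k$, a martingale difference score, and a Lipschitz condition on $h\mapsto w_{n,h}$. The condition $V_0>0$ is stated in their equation (18) and used in their proof. It cannot be dropped, see Section \ref{sec4}.
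\end{remark}

\begin{theorem}[Asymptotic optimality of cross validation]\label{thm1}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a3} and \ref{a4} hold, and let $d\in\{d_A,d_I\}$.
\begin{enumerate}
\item[(i)] If $w_{n,h}$ does not depend on $h$, then every $\hat h\in H_n$ with \eqref{hhat} satisfies
\begin{equation}\label{opt}
\frac{d(\hat h)}{\inf_{h\in H_n}d(h)}\to1\qquad\text{a.s.}
\end{equation}
\item[(ii)] For general $w_{n,h}$, \eqref{opt} holds if $CV$ is replaced by $CV-CV_0$ in \eqref{hhat}.
\end{enumerate}
\end{theorem}

The theorem follows from a comparison with a deterministic risk. We abbreviate
\[
N:=nh,\quad\theta_t:=\theta_0(t/n),\quad V_t:=V(\theta_t),\quad D_t:=D(t/n),\quad k_{ts}:=k_s(t/n),\quad w_t:=w_{n,h}(t/n),
\]
and define, with $\mu_K:=\int K^2$,
\[
b_t:=\sum_{s=1}^nk_{ts}\nabla L(s/n,\theta_t),\qquad
d_M(h):=\frac{\mu_KV_0}{nh}+\frac1n\sum_{t=1}^n|b_t|^2_{V_t^{-1}}w_t .
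\]

\begin{theorem}[Approximation of distance measures]\label{thm2}
Under Assumptions \ref{a1}, \ref{a2}, \ref{a3} and \ref{a4}, each $d\in\{d_A,\,d_I,\,2(CV-CV_0)\}$ satisfies
\[
\sup_{h\in H_n}\Big|\frac{d(h)}{d_M(h)}-1\Big|\to0\qquad\text{a.s.}
\]
\end{theorem}

\subsection{Proofs}

The four assumptions are in force from here on. We will use the elementary inequalities
\begin{equation}\label{bv}
|fg|_{BV}\le|f|_\infty|g|_{BV}+|f|_{BV}|g|_\infty,\qquad
\Big|\frac1n\sum_{t=1}^nf(t/n)-\int_0^1f\Big|\le\frac{|f|_{BV}}n .
\end{equation}
The first part of the next lemma removes the weight function from the problem. The second part will control the remainders.

\begin{lemma}[Level sets]\label{level}
Let $f$ be a real function on a finite interval $J\subset\Z$.
\begin{enumerate}
\item[(i)] There are finitely many intervals $J_i\subset J$ and numbers $c_i$, positive if $f\ge0$, such that
\[
f=\sum_ic_i\one_{J_i},\qquad|f|=\sum_i|c_i|\one_{J_i},\qquad\sum_i|c_i|\le|f|_{BV}.
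\]
\item[(ii)] Let $\eta_t\in\R$ and $v_t\ge0$ satisfy $|\sum_{t\in\bar J}\eta_t|\le\Lambda(\sum_{t\in\bar J}v_t)^{1/2}$ for all intervals $\bar J\subset J$. Then
\[
\Big|\sum_{t\in J}f_t\eta_t\Big|\le\Lambda\Big(|f|_{BV}\sum_{t\in J}|f_t|v_t\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $f:=0$ outside $J$. If $f\ge0$ takes the values $0=y_0<y_1<\dots<y_m$, write $f=\sum_l(y_l-y_{l-1})\one_{\{f\ge y_l\}}$ and split each set $\{f\ge y_l\}$ into maximal intervals. Such an interval starts at $t$ exactly if $f_{t-1}<y_l\le f_t$. Hence $\sum_ic_i=\sum_{t\in J}(f_t-f_{t-1})^+$. For general $f$, apply this to $f^+$ and $f^-$, which gives $\sum_i|c_i|\le\sum_{t\in J}|f_t-f_{t-1}|\le|f|_{BV}$.

(ii) By (i), the left side is at most $\Lambda\sum_i|c_i|(\sum_{t\in J_i}v_t)^{1/2}$. Now use the Cauchy--Schwarz inequality and $\sum_i|c_i|\sum_{t\in J_i}v_t=\sum_{t\in J}|f_t|v_t$.
\end{proof}

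Let $T_h:=\{t\in\Z:t/n\in U_h\}$. For an interval $J\subset T_h$ put
\[
R_J:=\frac1h+\sum_{t\in J}|b_t|^2 .
\]

\begin{proposition}\label{prop}
Almost surely, uniformly in $h\in H_n$ and in intervals $J\subset T_h$,
\begin{align}
\sum_{t\in J}|D_t|^2_{V_t}&=\sum_{t\in J}\Big\{\frac{\mu_K\tau(t/n)}N+|b_t|^2_{V_t^{-1}}\Big\}+o(R_J),\label{p1}\\
\sum_{t\in J}\big\{\ell_{t,n}(\hat\theta_{h,-t}(t/n))-\ell_{t,n}(\theta_t)\big\}&=\frac12\sum_{t\in J}|D_t|^2_{V_t}+o(R_J),\label{p2}\\
d_I(h)&=d_A(h)+o(1/N).\label{p3}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{level}(i), $w_t=\sum_ic_i\one_{J_i}(t)$ with intervals $J_i\subset T_h$, $c_i>0$ and $\sum_ic_i\le C$. Multiply \eqref{p1} and \eqref{p2} for $J=J_i$ by $c_i/n$ and sum over $i$. The errors add up to $o(d_M(h))$, because $V$ is bounded, $V_0>0$ and therefore
\[
\frac1n\sum_ic_iR_{J_i}\le\frac CN+\frac1n\sum_t|b_t|^2w_t\le C\,d_M(h).
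\]
The function $\tau$ has bounded variation by Lemma \ref{std}(ii) below. Thus $\frac1n\sum_t\tau(t/n)w_t\to V_0$ uniformly in $h$, by \eqref{bv} and Assumption \ref{a4}(2). This proves the claim for $d_A$ and $2(CV-CV_0)$. The claim for $d_I$ follows from \eqref{p3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
In case (i), $CV_0$ does not depend on $h$, so it suffices to prove (ii). By Theorem \ref{thm2}, almost surely and uniformly in $h\in H_n$,
\[
(1-o(1))\,d_M(\hat h)\le2(CV-CV_0)(\hat h)\le(1+o(1))\,d_M(h)+2/n .
\]
Since $1/n\le C\,\overline h\,d_M(h)$, we get $d_M(\hat h)/\inf_{H_n}d_M\to1$. By Theorem \ref{thm2} again, $d_M$ may be replaced by $d_A$ or $d_I$.
\end{proof}

\section{Examples}\label{sec4}

Theorem \ref{thm1} applies to every model that satisfies the conditions of RD and $V_0>0$. The following example shows that the centering in part (ii) cannot be omitted.

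\begin{example}[Weights depending on the bandwidth]\label{ex}
Let $\varepsilon_t=\pm1$ with probability $\frac12$ each, $\Theta=[-1,1]$, $\tilde X_t(\theta)=\theta+\varepsilon_t$, $\theta_0\equiv0$ and $X_{t,n}=\varepsilon_t$. For $n\ge16$ take
\[
\ell(z,\theta)=\tfrac12(z_1-\theta)^2-1,\qquad H_n=[n^{-1/3},n^{-1/4}],\qquad w_{n,h}=2(1-h)\one_{[1/4,3/4]} .
\]
All assumptions of RD's Theorem 3.6 hold, and so do ours. We have $V=I=V_0=1$ and $b_t=0$, hence $d_M(h)=\mu_K/(nh)$. Since $\ell_{t,n}(0)=-\frac12$ and $\int w_{n,h}=1-h$, Theorem \ref{thm2} gives, almost surely and uniformly on $H_n$,
\[
CV(h)=\tfrac12(h-1)+O(n^{-2/3}).
\]
So \eqref{hhat} forces $\hat h=n^{-1/3}+O(n^{-2/3})$, and by Theorem \ref{thm2} the ratio in \eqref{opt} equals $(1+o(1))n^{1/12}\to\infty$. The same calculation applies to $w_{n,h}=\one_{[h/2,1-h/2]}$.
\end{example}

The key approximation of RD (their Lemma 3.13) also concerns $CV-CV_0$. The passage from there to their Theorem 3.6 treats $CV_0$ as constant in $h$. This is correct for a fixed weight function, which is what they use in their simulations.

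If we take $\varepsilon_t\equiv0$ in Example \ref{ex}, all assumptions except $V_0>0$ remain valid. Then $d_A=d_I=0$ for large $n$, and the ratio in \eqref{opt} is undefined.

\section{Concluding remarks}\label{sec5}

The only moment bounds in the proof are those for linear and quadratic forms with deterministic coefficients. The estimator itself is treated pathwise, through its first order condition. The absence of correlation between the scores enters only in the computation of two expectations.

By Theorem \ref{thm2}, the first order behavior of $\hat h$ is a question about the deterministic function $d_M$. Suppose for instance that a second order bias expansion gives $d_M(h)=(1+o(1))\{\mu_KV_0/(nh)+Bh^4\}$ uniformly on $H_n$ with $B>0$, and that the minimizer $h_0$ of the expression in braces lies in $H_n$. Then $d_M(xh_0)/d_M(h_0)=(1+o(1))(4/x+x^4)/5$, and the selectors of Theorem \ref{thm1} satisfy $\hat h/h_0\to1$ a.s., as in RD's Theorem 3.9.

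Like RD, we assume moments of all orders. Arbitrarily high orders are needed only for Lemma \ref{net}.

\section{Proofs}\label{sec6}

Throughout, $n$ is large, $q\ge2$, $m\in\{0,1,2\}$ and $\E_0W:=W-\E W$. Put $\rho:=n^{-\delta\beta/2}$, so that
\[
N^{-1/2}+h^{1/2}+h^\beta\le C\rho\qquad(h\in H_n).
\]
Adapting a notation of \citet{EKY13}, we write $F\prec a$ or $F=O_\prec(a)$ if for every $\epsilon>0$, almost surely for all large $n$, the inequality $|F|\le n^\epsilon a$ holds \emph{simultaneously for all values of the free variables} ($h\in H_n$, time points, intervals, parameters). Such bounds can be multiplied and summed over time points. If $F\prec\rho^{1/2}a$, then $F=o(a)$ uniformly, almost surely.

The weight $k_s(u)$ vanishes unless $|s-nu|\le N/2$. By Assumption \ref{a4}(1) and \eqref{bv}, we have for $u,v\in U_h$
\begin{equation}\label{ker}
\begin{gathered}
0\le k_s(u)\le\frac CN,\qquad|k_s(u)-k_s(v)|\le\frac{C|u-v|}{Nh},\\
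\sum_sk_s(u)=1+O(N^{-1}),\qquad N\sum_sk_s(u)^2=\mu_K+O(N^{-1}).
\end{gathered}
\end{equation}

\subsection{Standard approximations}

Define
\[
\tilde\ell_t(\theta):=\ell(\tilde Y_t(\theta_t),\theta),\qquad
\xi_t:=\nabla\tilde\ell_t(\theta_t),\qquad
\Gamma_t:=\nabla^2\tilde\ell_t(\theta_t)-V_t,
\]
and $e_t:=\max_m\sup_\theta|\nabla^m\ell_{t,n}(\theta)-\nabla^m\tilde\ell_t(\theta)|$. Then $\E\tilde\ell_t=L(t/n,\cdot)$, and $\xi_t$ and $\Gamma_t$ are centered.

\begin{lemma}\label{std}
Let $g=\nabla^m\ell$.
\begin{enumerate}
\item[(i)] If $Y=Y^c_{t,n}$ or $Y=\tilde Y_t(a)$ with $a\in\Theta$, the supremum norm and the Lipschitz constant of $g(Y,\cdot)$ have $L^q$-norm at most $C_q$.
\item[(ii)] $\|g(\tilde Y_t(a),\theta)-g(\tilde Y_t(\bar a),\bar\theta)\|_q\le C_q(|a-\bar a|+|\theta-\bar\theta|)$. In particular, $V$, $V^{-1}$ and $I$ are Lipschitz continuous.
\item[(iii)] $\big\|\sup_\theta|\nabla^m\tilde\ell_t(\theta)-\nabla^m\tilde\ell_t(\theta)^{(j)}|\big\|_q\le\psi_q(t-j)$ for a fixed summable sequence $\psi_q$ on $\Z$.
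\item[(iv)] $\|\sum_{t=1}^ne_t\|_q\le C_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Definition \ref{defL}, since $\||Y|_\chi\|_q\le C_q$ for all $q$ and $g(0,\cdot)$ is bounded. For two such sequences $Y,\bar Y$, or their resampled versions, the Cauchy--Schwarz inequality gives
\[
\big\|\sup_\theta|g(Y,\theta)-g(\bar Y,\theta)|\big\|_q\le C_q\sum_i\chi_i\|Y_i-\bar Y_i\|_{2q}.
\]
Together with (i) this yields (ii). It also yields (iii), with $\psi_q(k)=C_q\sum_{1\le i\le k+1}\chi_i\delta_{2q}(k+1-i)$, and
\[
\|e_t\|_q\le C_q\sum_{i\le t}\chi_i\Big\{\|X_{t+1-i,n}-\tilde X_{t+1-i}(\theta_{t+1-i})\|_{2q}+|\theta_{t+1-i}-\theta_t|\Big\}+C_q\sum_{i>t}\chi_i .
\]
The sum over $t$ is at most $C_q\sum_i\chi_i(1+i|\theta_0|_{BV}+i)$, which proves (iv).
\end{proof}

By dominated convergence, the functions $\nabla^mL(u,\theta):=\E\nabla^m\ell(\tilde Y_0(\theta_0(u)),\theta)$ are the derivatives of $L$ in the interior of $\Theta$. By (ii),
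\begin{equation}\label{Llip}
|\nabla^mL(u,\theta)-\nabla^mL(v,\bar\theta)|\le C\big(|u-v|^\beta+|\theta-\bar\theta|\big).
\end{equation}
We can thus fix $\kappa>0$ such that each ball $B(u):=\{\theta:|\theta-\theta_0(u)|\le\kappa\}$ lies in the interior of $\Theta$ and the eigenvalues of $\nabla^2L(u,\cdot)$ are at least $\lambda_0/2$ on $B(u)$. We take $n$ so large that $|\theta_0(u)-\theta_0(v)|\le\kappa/2$ for $|u-v|\le\overline h$. All Taylor expansions below take place within one of these balls.

\subsection{Moment inequalities and uniform convergence}

We need one result from the literature, a form of Burkholder's inequality \citep[Theorem 2.1]{Rio09}: martingale differences $\Delta_j\in L^q$, $q\ge2$, satisfy $\|\sum_j\Delta_j\|_q^2\le(q-1)\sum_j\|\Delta_j\|_q^2$.

\begin{lemma}[Linear and quadratic forms]\label{mom}
Let $W_t,\bar W_t$, $1\le t\le n$, be centered real functions of $\sF_n$ with moments of all orders. Suppose that for every $q$, both $\|W_t-W_t^{(j)}\|_q$ and $\|\bar W_t-\bar W_t^{(j)}\|_q$ are at most $C_q\psi_q(t-j)$. Then, for deterministic coefficients,
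\[
\Big\|\sum_ta_tW_t\Big\|_q^2\le C_q\sum_ta_t^2,\qquad
\Big\|\E_0\sum_{s,t}a_{st}W_s\bar W_t\Big\|_q^2\le C_q\sum_{s,t}a_{st}^2 .
\]
Moreover $|\E W_s\bar W_t|\le C\varphi(s-t)$ with the summable sequence $\varphi(k):=\sum_j\psi_2(j)\psi_2(j+k)$.
\end{lemma}

\begin{proof}
Let $F\in L^q$ be a function of $\sF_n$. Then $\E_0F=\sum_{j\le n}P_jF$ with the martingale differences $P_jF:=\E[F|\sF_j]-\E[F|\sF_{j-1}]=\E[F-F^{(j)}|\sF_j]$. Their orthogonality gives the covariance bound, and Burkholder's inequality gives $\|\E_0F\|_q^2\le q\sum_j\|F-F^{(j)}\|_q^2$. By Young's convolution inequality, for summable $\psi\ge0$,
\begin{equation}\label{es}
\|F-F^{(j)}\|_q\le\sum_s\psi(s-j)\alpha_s\ \text{ for all }j
\quad\Longrightarrow\quad
\|\E_0F\|_q^2\le q\Big(\sum_k\psi(k)\Big)^2\sum_s\alpha_s^2 .
\end{equation}
For the linear form take $\alpha_s=|a_s|$. For $F=\sum_{s,t}a_{st}W_s\bar W_t$ we have
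\[
F-F^{(j)}=\sum_s(W_s-W_s^{(j)})\sum_ta_{st}\bar W_t+\sum_t(\bar W_t-\bar W_t^{(j)})\sum_sa_{st}W_s^{(j)}.
\]
Apply the Cauchy--Schwarz inequality, and the linear bound to the inner sums. This shows that \eqref{es} applies with $\psi=C_q\psi_{2q}$ and $\alpha_s^2=\sum_t(a_{st}^2+a_{ts}^2)$.
\end{proof}

By Lemma \ref{std}(iii), the lemma applies to the entries of $\xi_t$, $\Gamma_t$ and $\E_0\nabla^m\tilde\ell_t(\theta)$. For $s\ne t$ we have $\E\,\xi_s(\theta_t)\xi_t'=0$, so Lemma \ref{std}(ii) gives $|\E\xi_s\xi_t'|\le C|\theta_s-\theta_t|$. By dominated convergence,
\begin{equation}\label{gamma}
\gamma_n:=\max_t\sum_{s\ne t}|\E\xi_s\xi_t'|\le C\sum_{k\ne0}\min\{\varphi(k),|k/n|^\beta\}\to0 .
\end{equation}

\begin{lemma}[From moments to uniform bounds]\label{net}
Fix $c>0$. For each $n$, let $F(i,x)$ be random variables and $a(i,x)\ge n^{-c}$ be numbers. Here $i$ takes at most $n^c$ values, and $x$ runs through a subset, which may depend on $n$ and $i$, of a fixed Euclidean cube. Suppose that $\|F(i,x)\|_q\le C_qa(i,x)$ for all $q$, and that almost surely for large $n$ all $F(i,\cdot)$ and $a(i,\cdot)$ are $n^c$-Lipschitz. Then $F\prec a$.
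\end{lemma}

\begin{proof}
For each $i$ choose an $n^{-2c}$-net of polynomial size in the range of $x$. At each net point, $|F|>n^\epsilon a$ has probability at most $C_qn^{-\epsilon q}$. Take $q$ large. By the Borel--Cantelli lemma, almost surely for large $n$, $|F|\le n^\epsilon a$ at all net points. Moving from $x$ to the nearest net point changes $F$ and $a$ by at most $n^{-c}\le a(i,x)$. Hence $|F|\le(2n^\epsilon+1)a$ everywhere.
\end{proof}

Without a continuous variable, this lemma and Lemma \ref{std} give
\begin{equation}\label{env}
\sum_te_t\prec1,\qquad|g|_\infty+\mathrm{Lip}(g)\prec1\quad\text{for }g=\nabla^m\ell_{t,n},\ \nabla^m\tilde\ell_t .
\end{equation}
In all further applications, $i$ is a time point or an interval and $x$ consists of some of $h,u,\theta$. The variable $F$ is a sum of polynomially many products, each of a bounded number of kernel weights, matrices $V_t^{-1}$, and functions from \eqref{env} or their expectations. The same is true of $a^2$, with powers of $h$ and $n$ as further factors. Since $h\ge1/n$, the Lipschitz condition follows from \eqref{env} and the Lipschitz continuity of $K$.

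We call a random function $f$ on $U_h$ or $T_h$ \emph{slow} if $|f|_\infty\prec1$ and $|f|_{BV}\prec1/h$. By \eqref{bv}, sums and products of slow functions are slow. The inverse of a slow matrix function is slow if it is bounded, since $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. In particular $\theta_0$, $V_t$ and $V_t^{-1}$ are slow. Put $\ell_s^\circ:=\ell_{s,n}-L(s/n,\cdot)$ and, for $t\in T_h$,
\[
S_t:=\sum_sk_{ts}\nabla\ell_s^\circ(\theta_t),\qquad Z_t:=\sum_sk_{ts}\xi_s ,
\]
so that $\nabla L_{n,h}(t/n,\theta_t)=b_t+S_t$.

\begin{lemma}[Uniform convergence]\label{unif}\leavevmode
\begin{enumerate}
\item[(i)] $\nabla^mL_{n,h}(u,\theta)-\nabla^mL(u,\theta)\prec\rho$ for $u\in U_h$, $\theta\in\Theta$. The same holds for $L_{n,h,-t}$.
\item[(ii)] $N^{1/2}S$ and $N^{1/2}Z$ are slow, and $N^{1/2}(S_t-Z_t)\prec\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell_s^\circ=\E_0\tilde\ell_s+(\ell_{s,n}-\tilde\ell_s)$. By Lemmas \ref{mom} and \ref{std}(iv), $\|\sum_sa_s\nabla^m\ell_s^\circ(\theta)\|_q^2\le C_q\sum_sa_s^2$. With \eqref{ker} and Lemma \ref{net} we obtain
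\begin{equation}\label{lin}
\sum_sk_s(u)\nabla^m\ell_s^\circ(\theta)\prec N^{-1/2},\qquad
\sum_s(k_{t+1,s}-k_{ts})\nabla^m\ell_s^\circ(\theta)\prec N^{-3/2},
\end{equation}
and likewise with $\xi_s$ in place of $\nabla^m\ell_s^\circ(\theta)$.

(i) By \eqref{ker} and \eqref{Llip}, $\sum_sk_s(u)\nabla^mL(s/n,\theta)=\nabla^mL(u,\theta)+O(h^\beta+N^{-1})$. Add the first bound in \eqref{lin}. Omitting one summand changes the result by $O_\prec(1/N)$.

(ii) The first bound in \eqref{lin} gives $S_t,Z_t\prec N^{-1/2}$. The second, together with the first for $m=2$, gives
\[
|S_{t+1}-S_t|+|Z_{t+1}-Z_t|\prec N^{-3/2}+N^{-1/2}|\theta_{t+1}-\theta_t| .
\]
The right side sums to $O(N^{-1/2}/h)$, which proves slowness. Finally,
\[
S_t-Z_t=\sum_sk_{ts}W_s+O_\prec(1/N),\qquad W_s:=\E_0\big[\nabla\tilde\ell_s(\theta_t)-\nabla\tilde\ell_s(\theta_s)\big].
\]
Only indices with $|s-t|\le N/2$ contribute, and for these $|\theta_s-\theta_t|\le C\rho$. The mean value inequality and Lemma \ref{std}(iii) with $m=2$ give $\|W_s-W_s^{(j)}\|_q\le C\rho\,\psi_q(s-j)$. Lemmas \ref{mom} and \ref{net}, applied to $W_s/\rho$, yield $\sum_sk_{ts}W_s\prec\rho N^{-1/2}$.
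\end{proof}

\subsection{The first order expansion of the estimator}

Let $D_t^-:=\hat\theta_{h,-t}(t/n)-\theta_t$.

\begin{lemma}\label{est}
The function $D$ is slow on $U_h$, and $|D|_\infty\prec\rho$. For $t\in T_h$,
\begin{align}
D_t&=-V_t^{-1}(b_t+Z_t)+G_tb_t+N^{-1/2}r_t,\label{exp1}\\
D_t^-&=D_t+k_{tt}V_t^{-1}\xi_t+O_\prec\big((\rho+e_t)/N\big),\label{exp2}
\end{align}
where $G$ and $r$ are slow and $|G|_\infty+|r|_\infty\prec\rho$.
\end{lemma}

\begin{proof}
By continuity, compactness and Assumption \ref{a3}(2), $L(u,\theta)-L(u,\theta_0(u))$ is bounded away from $0$ on the set $|\theta-\theta_0(u)|\ge\kappa/2$. So Lemma \ref{unif}(i) shows the following, almost surely for large $n$ and for all $h\in H_n$, $u\in U_h$. Every minimizer $\hat\theta_h(u)$ is within $\kappa/2$ of $\theta_0(u)$, and the eigenvalues of $\nabla^2L_{n,h}(u,\cdot)$ are at least $\lambda_0/4$ on $B(u)$. The gradient vanishes at $\hat\theta_h(u)$, and therefore, for every $\theta\in B(u)$,
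\begin{equation}\label{newton}
\hat\theta_h(u)-\theta=-\hat V^{-1}\nabla L_{n,h}(u,\theta),\qquad|\hat V^{-1}|\le C,
\end{equation}
where $\hat V$ is the average of $\nabla^2L_{n,h}(u,\cdot)$ over the segment from $\theta$ to $\hat\theta_h(u)$. The same holds for $\hat\theta_{h,-t}$ and $L_{n,h,-t}$. Moreover, by \eqref{ker} and \eqref{env},
\begin{equation}\label{Lnlip}
\nabla^mL_{n,h}(u,\theta)-\nabla^mL_{n,h}(v,\bar\theta)\prec|u-v|/h+|\theta-\bar\theta| .
\end{equation}

\emph{Bounds for $D$.} Take $\theta=\theta_0(u)$ in \eqref{newton}. Since $\nabla L(u,\theta_0(u))=0$, Lemma \ref{unif}(i) gives $D(u)\prec\rho$, and likewise $D_t^-\prec\rho$. Next take $\theta=\hat\theta_h(v)$ with $v\in U_h$, $|u-v|\le h$. Since $\nabla L_{n,h}(v,\theta)=0$, \eqref{Lnlip} gives $\hat\theta_h(u)-\hat\theta_h(v)\prec|u-v|/h$. Hence $D$ is slow.

\emph{Proof of \eqref{exp1}.} Let $\hat V_t$ be the matrix in \eqref{newton} for $u=t/n$ and $\theta=\theta_t$. Then $D_t=-\hat V_t^{-1}(b_t+S_t)$, which is \eqref{exp1} with
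\[
G_t:=V_t^{-1}-\hat V_t^{-1},\qquad r_t:=N^{1/2}\big\{G_tZ_t+\hat V_t^{-1}(Z_t-S_t)\big\}.
\]
Lemma \ref{unif}(i) and \eqref{Llip} give $\hat V_t-V_t\prec\rho$, and \eqref{Lnlip} gives
\[
\hat V_{t+1}-\hat V_t\prec N^{-1}+|\theta_{t+1}-\theta_t|+|D_{t+1}-D_t| .
\]
So $\hat V_t$ is slow. This proves the claims on $G$, and those on $r$ follow with Lemma \ref{unif}(ii).

\emph{Proof of \eqref{exp2}.} Use \eqref{newton} for $L_{n,h,-t}$ with $u=t/n$ and $\theta=\hat\theta_h(t/n)$. At this point
\[
\nabla L_{n,h,-t}(u,\theta)=-k_{tt}\nabla\ell_{t,n}(\theta)=-k_{tt}\{\xi_t+O_\prec(\rho+e_t)\}.
\]
Both ends of the segment are within $O_\prec(\rho)$ of $\theta_t$, so again $\hat V^{-1}=V_t^{-1}+O_\prec(\rho)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Put $\sigma_t^2:=N^{-1}+|b_t|^2$. Then $\sum_{t\in J}\sigma_t^2\le R_J$ and $1\le hR_J$. By Lemma \ref{est}, $D_t^--D_t\prec1/N$, and both $D_t$ and $D_t^-$ are $O_\prec(\min\{\rho,\sigma_t\})$.

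\medskip\noindent
\emph{Step 1: Two quadratic polynomials.} Define
\[
Q_1:=\sum_{t\in J}|b_t+Z_t|^2_{V_t^{-1}},\qquad
Q_2:=\sum_{t\in J}\xi_t'V_t^{-1}\Big(b_t+\sum_{s\ne t}k_{ts}\xi_s\Big).
\]
Up to a deterministic term, each has the form $\sum_sa_s'\xi_s+\sum_{s,l}\xi_s'A_{sl}\xi_l$ with deterministic coefficients such that
\[
\sum_s|a_s|^2\le C\sum_{t\in J}|b_t|^2,\qquad|A_{sl}|\le\frac CN\,\one_{\{|s-l|\le N\}} .
\]
For $Q_2$ this is immediate from \eqref{ker}. For $Q_1$ we have $a_s=2\sum_{t\in J}k_{ts}V_t^{-1}b_t$ and $A_{sl}=\sum_{t\in J}k_{ts}k_{tl}V_t^{-1}$, and the bounds follow from \eqref{ker} and Young's inequality. Thus $\sum_{s,l}|A_{sl}|^2\le C/h$, and Lemmas \ref{mom} and \ref{net} give
\[
\E_0Q_1,\ \E_0Q_2\prec R_J^{1/2}\le h^{1/2}R_J .
\]
By \eqref{gamma}, $|\E Q_2|\le C\gamma_n/h$. By \eqref{gamma}, \eqref{ker} and the Lipschitz continuity of $I$,
\[
\E Z_tZ_t'=\sum_sk_{ts}^2I(\theta_s)+O(\gamma_n/N)=N^{-1}\{\mu_KI(\theta_t)+O(\rho+\gamma_n)\}.
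\]
As $\E Z_t=0$, we conclude that almost surely, uniformly in $h$ and $J$,
\begin{equation}\label{Q}
Q_1=\sum_{t\in J}\Big\{\frac{\mu_K\tau(t/n)}N+|b_t|^2_{V_t^{-1}}\Big\}+o(R_J),\qquad Q_2=o(R_J).
\end{equation}

\medskip\noindent
\emph{Step 2: The distances.} By \eqref{exp1}, $D_t=-V_t^{-1}(b_t+Z_t)+O_\prec(\rho\sigma_t)$. Hence $\sum_{t\in J}|D_t|^2_{V_t}=Q_1+O_\prec(\rho R_J)$, and \eqref{p1} follows. By Lemma \ref{est} and \eqref{bv},
\begin{equation}\label{DD}
|DD'|_{BV}\prec\rho/h\quad\text{on }U_h .
\end{equation}
The function $V(\theta_0(\cdot))w_{n,h}$ has uniformly bounded variation and vanishes outside $U_h$. So the integrand of $d_I$ also has $BV$-norm $O_\prec(\rho/h)$ on $[0,1]$. By \eqref{bv}, $d_I-d_A\prec\rho/N$, which proves \eqref{p3}.

\medskip\noindent
\emph{Step 3: The cross validation functional.} By Taylor's formula and \eqref{env},
\[
\ell_{t,n}(\theta_t+D_t^-)-\ell_{t,n}(\theta_t)=\xi_t'D_t^-+\tfrac12(D_t^-)'(V_t+\Gamma_t)D_t^-+O_\prec(\rho\sigma_t^2+e_t).
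\]
In the quadratic term we replace $D_t^-$ by $D_t$, at a cost of $O_\prec(\rho/N)$. In the linear term we insert \eqref{exp2} and \eqref{exp1}. The correction $k_{tt}V_t^{-1}\xi_t$ cancels the summand $s=t$ of $-V_t^{-1}Z_t$. Since $\sum_te_t\prec1\le hR_J$, the left side of \eqref{p2} equals
\begin{equation}\label{dec}
\frac12\sum_{t\in J}|D_t|^2_{V_t}-Q_2
+\sum_{t\in J}\xi_t'G_tb_t+\sum_{t\in J}N^{-1/2}\xi_t'r_t+\frac12\sum_{t\in J}D_t'\Gamma_tD_t+O_\prec(\rho R_J).
\end{equation}
It remains to bound the last three sums. Lemmas \ref{mom} and \ref{net} give, for all intervals $\bar J\subset T_h$,
\[
\Big|\sum_{t\in\bar J}\xi_tb_t'\Big|+\Big|\sum_{t\in\bar J}N^{-1/2}\xi_t\Big|\prec\Big(\sum_{t\in\bar J}\sigma_t^2\Big)^{1/2},\qquad
\sum_{t\in\bar J}\Gamma_t\prec|\bar J|^{1/2}.
\]
So Lemma \ref{level}(ii) applies entry by entry, with $\Lambda\prec1$ and the following choices. The last two columns are bounds in the sense of $\prec$, taken from Lemma \ref{est} and \eqref{DD}.
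\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ccc|cc}
f_t&\eta_t&v_t&|f|_{BV}&\sum_{t\in J}|f_t|v_t\\\hline
G_t&\xi_tb_t'&\sigma_t^2&1/h&\rho R_J\\
r_t&N^{-1/2}\xi_t&\sigma_t^2&1/h&\rho R_J\\
D_tD_t'&\Gamma_t&1&\rho/h&R_J
\end{array}
\]
Each of the three sums is therefore $\prec(\rho R_J/h)^{1/2}\le\rho^{1/2}R_J$. Together with \eqref{Q} and \eqref{dec}, this proves \eqref{p2}.\qed

\end{document}
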